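\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\sE}{\mathscr E}
\newcommand{\sR}{\mathscr R}
\newcommand{\BS}{\mathbf S}
\newcommand{\Th}{\Theta}
\newcommand{\wP}{\widehat P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

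\begin{document}

\title{\bf A Least-Squares Proof of the Solvability Theorem for Infinite Horizon
Mean-Field Linear-Quadratic Problems with Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We give a short proof of a theorem of Mei, Wang, Wei and Yong on
infinite horizon linear-quadratic (LQ, for short) control with conditional mean-field terms,
finite-state Markov switching, indefinite weights and square-integrable nonhomogeneous terms.
The theorem says that three properties are equivalent: open-loop solvability; closed-loop
solvability; and the existence of a stabilizing solution of the generalized algebraic Riccati
equations, together with a range condition on a backward stochastic differential equation.
We obtain the optimal gain by regressing finitely many open-loop optimal controls of the
homogeneous problem on their states. The Riccati solution then comes from a linear equation.
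No regularization, finite horizon approximation, compactness or dynamic programming is used,
and stabilizability need not be assumed.

\medskip
\noindent{\bf Keywords:} Indefinite LQ problem, infinite horizon, conditional mean-field,
Markov switching, least squares.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 49N35.

\section{Introduction}

Indefinite stochastic LQ problems on an infinite horizon were studied through matrix
inequalities and semidefinite programming by Ait Rami--Zhou--Moore \cite{AZM} and
Yao--Zhang--Zhou \cite{YZZ}. Sun--Yong \cite{SY} proved that open-loop and closed-loop
solvability coincide for such problems, although they differ on a finite horizon. Their result
was extended to mean-field systems by Li--Shi--Yong \cite{LSY} and to switching systems by
Wu--Li--Zhang \cite{WLZ}. Systems with both switching and conditional mean-field terms were
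treated by Mei--Wei--Yong, in \cite{MWY1} on a finite horizon and in \cite{MWY2} on an infinite
horizon with positive definite weights. For indefinite weights, the equivalence is the main
result of Mei--Wang--Wei--Yong \cite[Theorem 4.1]{MWWY}. Our purpose is to give a simpler proof
of that theorem.

Let $W(\cdot)$ be a one-dimensional Brownian motion on a complete probability space
$(\Omega,\cF,\PP)$. Let $\alpha(\cdot)$ be an independent right-continuous Markov chain on
$\cM=\{1,\dots,m_0\}$ with generator $(\lambda_{\iota\jmath})$. The augmented filtrations of
$\alpha$ and of $(W,\alpha)$ are $\F^\alpha=\{\cF^\alpha_t\}$ and $\F=\{\cF_t\}$, and
$\E^\alpha_t=\E[\,\cdot\,|\cF^\alpha_t]$. The state equation is
\begin{equation}\label{state0}
\left\{\begin{aligned}
dX&=\big(AX+\bar A\E^\alpha_tX+Bu+\bar B\E^\alpha_tu+b\big)dt\\
&\quad+\big(CX+\bar C\E^\alpha_tX+Du+\bar D\E^\alpha_tu+\sigma\big)dW,\qquad t\ge s,\\
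X(s)&=x,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost0}
\begin{aligned}
J^\infty(s,\iota,x;u)=\E\Big[\int_s^\infty\!\Big(&\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran
+2\lan q,X\ran+2\lan r,u\ran\\
&+\lan\bar Q\E^\alpha_tX,\E^\alpha_tX\ran+2\lan\bar S\E^\alpha_tX,\E^\alpha_tu\ran
+\lan\bar R\E^\alpha_tu,\E^\alpha_tu\ran\\
&+2\lan\bar q,\E^\alpha_tX\ran+2\lan\bar r,\E^\alpha_tu\ran\Big)dt\Bigm|\alpha(s)=\iota\Big].
\end{aligned}
\end{equation}
Here $X$ takes values in $\R^n$, $u$ takes values in $\R^m$, and every matrix is evaluated at
$\alpha(t)$. We write $L^2_\F(s,\infty)$ for the $\F$-progressive processes $Y$, of the
appropriate dimension, with $\|Y\|^2:=\E\int_s^\infty|Y|^2dt<\infty$. The standing assumption
is the following.

\medskip
\noindent{\bf (A1).} The matrices in \eqref{state0}--\eqref{cost0} are deterministic maps on
$\cM$, and $Q,\bar Q,R,\bar R$ are symmetric. Further, $b,\sigma,q,r\in L^2_\F(0,\infty)$ and
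$\bar q,\bar r\in L^2_{\F^\alpha}(0,\infty)$. Finally, $\PP(\alpha(1)=\iota)>0$ for all
$\iota\in\cM$.

\medskip
The last condition only says that every regime can serve as an initial regime, since a state
that violates it is almost surely never visited. An {\it initial triple} $(s,\iota,x)$ consists
of a time $s\ge0$, a regime with $\PP(\alpha(s)=\iota)>0$, and a square-integrable
$\cF_s$-measurable $x$. A progressive control is {\it admissible} if it and its state are
square-integrable on $[s,\infty)\times\{\alpha(s)=\iota\}$.

\medskip
\noindent{\bf Problem (MF-LQ)$^\infty$.} Given an initial triple, find an admissible control
with the least cost.

\medskip
The hard part of the theorem is to produce a stabilizing Riccati solution from open-loop optimal
controls. In \cite{MWWY}, following \cite{SY}, one reduces to a stable system and adds
$\delta\|u\|^2$ to the cost. The perturbed algebraic Riccati equations (AREs, for short) are
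solved as in \cite{MWY2}, by a limit of finite horizon problems. One then bounds the gains
uniformly in $\delta$, extracts a convergent subsequence, and shows that its limit still
stabilizes.

We replace all of this by one orthogonal projection. Take optimal pairs $(X^x,u^x)$ of the
homogeneous problem for $2nm_0$ initial states $x$, and fit $u^x=\Th X^x+v^x$ by least squares.
The residuals are orthogonal to the states, so the cross terms in It\^o's formula vanish after
summation over $x$. This shows first that $\Th$ is a stabilizer, and then that the feedback
$\Th$ costs in total no more than the controls $u^x$. Hence $\Th$ is optimal, and the matrices
that represent its cost solve the AREs.

Several ingredients are known. The orthogonal decomposition comes from \cite{MWY1,MWY2}. A gain
formed as a quotient of second moments is familiar from the semidefinite programming approach.
The closest precedent we know is \cite{YZZ}, where a stabilizing gain is read off from a
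solution of the dual program; see also the moment and covariance formulations in
\cite{KS,Bamieh}. Evaluating a gain by a Lyapunov equation is classical \cite{Kleinman}.
Ding--Wu--Xiong--Zhang \cite{DWXZ} also obtain a Riccati solution as the cost of a feedback, but
they start from a feedback that is assumed to be optimal. Our treatment of the backward
stochastic differential equation (BSDE, for short) uses the transposition idea of L\"u--Zhang
\cite{LZ}. What we add is the direct passage from open-loop to closed-loop optimality in
Section \ref{sec:reg}, which needs neither a duality theorem nor a value function.

Section \ref{sec:pre} sets up the notation and proves the linear facts that we need. Section
\ref{sec:reg} contains the regression argument. The theorem is stated and proved in Section
\ref{sec:sol}, and Section \ref{sec:con} adds some comments. Apart from basic It\^o calculus
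and Hilbert space theory, the only result we quote is the martingale representation theorem.

\section{Preliminaries}\label{sec:pre}

We first remove $\iota$ from the notation. The indicator of $\{\alpha(s)=\iota\}$ commutes with
$\E^\alpha_t$ for $t\ge s$. So the state on this event depends only on the values of $x$ and $u$
there, and controls can be chosen separately on these finitely many events. We therefore work
under $\PP$, with {\it initial pairs} $(s,x)$ and the cost
\[
J(s,x;u)=\sum_\iota\PP(\alpha(s)=\iota)\,J^\infty(s,\iota,x;u).
\]
A control is admissible, or optimal, at $(s,x)$ exactly when it is so at every initial triple
$(s,\iota,x)$. The {\it homogeneous problem} is the one with $b,\sigma,q,\bar q,r,\bar r$ equal
to zero. Its cost is denoted by $J^0$.

\subsection{Orthogonal decomposition}

Put $\Pi_2=\E[\,\cdot\,|\cF^\alpha_\infty]$ and $\Pi_1=I-\Pi_2$, and write $Y_i=\Pi_iY$ for a
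random vector or process $Y$. By independence, $\Pi_2$ integrates out $W$. Thus it agrees with
$\E^\alpha_t$ on $\cF_t$-measurable variables, commutes with time integrals, and annihilates
$dW$-integrals.

A {\it couple} $F=(F_1,F_2)$ consists of two maps from $\cM$ to matrices of a given size.
Products, transposes, Moore--Penrose inverses $F^\dagger$, ranges $\sR(F)$ and inequalities are
understood separately for each $F_i(\iota)$. We set
\[
\tr F=\sum_{i,\iota}\tr F_i(\iota),\qquad
\Lambda[F]_i(\iota)=\sum_\jmath\lambda_{\iota\jmath}F_i(\jmath),\qquad
\widehat F=(F_1,F_1).
\]
At time $t$, a couple acts on $\cF_t$-measurable vectors by
\[
FY=F_1(\alpha(t))Y_1+F_2(\alpha(t))Y_2 .
\]
Since $(FY)_i=F_i(\alpha(t))Y_i$, this action respects products. Moreover
$\E\lan FY,Z\ran=\E\lan Y,F^\top Z\ran$, and $F\ge0$ implies $\E\lan FY,Y\ran\ge0$.

From now on $A$ denotes the couple $(A_1,A_2):=(A,A+\bar A)$, and likewise for $B,C,D,Q,S,R$. We
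also write $q,r$ for $q+\bar q$, $r+\bar r$. With $\ip YZ=\E\int_s^\infty\lan Y,Z\ran dt$, the
problem becomes
\begin{gather*}
dX=(AX+Bu+b)dt+(CX+Du+\sigma)dW,\qquad X(s)=x,\\
J(s,x;u)=\ip{QX}X+2\ip{SX}u+\ip{Ru}u+2\ip qX+2\ip ru .
\end{gather*}

Let $\Th$ be any $m\times n$ couple. Put $A^\Th=A+B\Th$ and $C^\Th=C+D\Th$. On the
finite-dimensional space of symmetric $n\times n$ couples, define the linear map
\[
\cL_\Th[P]=\Lambda[P]+PA^\Th+(A^\Th)^\top P+(C^\Th)^\top\wP C^\Th .
\]
For $\beta,\gamma\in L^2_\F(s,\infty)$, the linear equation
\begin{equation}\label{lin}
dX=(A^\Th X+\beta)dt+(C^\Th X+\gamma)dW,\qquad X(s)=x,
\end{equation}
has a unique solution, and $\E\sup_{[s,T]}|X|^2<\infty$ for all $T$. The component $X_i$ has
drift $(A^\Th X+\beta)_i$, and the whole $dW$-term belongs to $X_1$. Hence It\^o's formula for
$\sum_i\lan P_i(\alpha)X_i,X_i\ran$ gives
\begin{equation}\label{ito}
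\frac d{dt}\E\lan PX,X\ran
=\E\Big[\lan\cL_\Th[P]X,X\ran+2\lan P\beta+(C^\Th)^\top\wP\gamma,X\ran+\lan\wP\gamma,\gamma\ran\Big].
\end{equation}
If $X\in L^2_\F(s,\infty)$, then $\E|X(T)|^2\to0$ along a sequence $T\to\infty$, and so
\begin{equation}\label{energy}
\E\lan Px,x\ran+\ip{\cL_\Th[P]X}X+2\ip{P\beta+(C^\Th)^\top\wP\gamma}X+\ip{\wP\gamma}\gamma=0 .
\end{equation}

To read off the matrices of a couple, we use the scalar random variables
\[
\zeta_{2,\iota}=\PP(\alpha(1)=\iota)^{-1/2}\,\mathbf 1_{\{\alpha(1)=\iota\}},\qquad
\zeta_{1,\iota}=W(1)\zeta_{2,\iota}.
\]
They satisfy $\Pi_i\zeta_{i,\iota}=\zeta_{i,\iota}$ and $\E\zeta_{i,\iota}^2=1$. Let $\sE$ be the
set of the $2nm_0$ vectors $\zeta_{i,\iota}e_l$, where $e_1,\dots,e_n$ is the standard basis of
$\R^n$. At time $1$, for deterministic vectors $y,w$,
\begin{equation}\label{test}
\E\lan F(\zeta_{i,\iota}y),\zeta_{i,\iota}w\ran=\lan F_i(\iota)y,w\ran,\qquad
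\sum_{x\in\sE}\E\lan Px,x\ran=\tr P .
\end{equation}

\subsection{Stabilizability}

\begin{definition}\label{def}
(1) A couple $\Th$ is a {\it stabilizer}, written $\Th\in\BS$, if for $\beta=\gamma=0$ the
solution of \eqref{lin} lies in $L^2_\F(s,\infty)$ for every $(s,x)$.

(2) A {\it closed-loop strategy} is an element $(\Th,v)$ of $\BS\times L^2_\F(0,\infty)$. Its
{\it outcome} at $(s,x)$ is $u=\Th X+v$, where $X$ solves \eqref{lin} with $\beta=Bv+b$ and
$\gamma=Dv+\sigma$.

(3) Problem (MF-LQ)$^\infty$ is {\it open-loop solvable} if an optimal control exists at every
$(s,x)$. It is {\it closed-loop solvable} if there is a strategy whose outcome, at every
$(s,x)$, costs no more than the outcome of any other strategy.
\end{definition}

The next lemma is the standard Lyapunov argument; compare \cite{MWY2,WLZ}.

\begin{lemma}\label{lem:stab}
Let $\Th$ be an $m\times n$ couple and let $G(t)=e^{t\cL_\Th}[I]$ for $t\ge0$.

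{\rm(1)} We have $G(t)\ge0$. Moreover, $\Th\in\BS$ if and only if
$\int_0^\infty\tr G(t)dt<\infty$.

{\rm(2)} If $\Th\in\BS$, then $\cL_\Th$ is invertible, and there is a constant $c$ such that all
solutions of \eqref{lin} satisfy $\|X\|^2\le c\,(\E|x|^2+\|\beta\|^2+\|\gamma\|^2)$.
\end{lemma}

\begin{proof}
(1) Let $\beta=\gamma=0$. By \eqref{ito}, $\E\lan G(T-t)X(t),X(t)\ran$ is constant in
$t\in[s,T]$. Thus
\[
\E|X(T)|^2=\E\lan G(T-s)x,x\ran .
\]
Taking $s=1$ and using \eqref{test} gives $G\ge0$ and the ``only if'' part. The ``if'' part
follows because the right side is at most $\tr G(T-s)\,\E|x|^2$.

(2) Put $\Gamma=\int_0^\infty G(t)dt\ge0$. We have $\cL_\Th[\int_0^TG\,dt]=G(T)-I$, and
$G(T)\to0$ along a sequence, so $\cL_\Th[\Gamma]=-I$. By \eqref{ito} and Young's inequality,
\[
\frac d{dt}\E\lan\Gamma X,X\ran\le-\tfrac12\E|X|^2+c'\,\E\big(|\beta|^2+|\gamma|^2\big).
\]
Integration gives the estimate. If $\cL_\Th[P]=0$, then \eqref{energy} with $\beta=\gamma=0$
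gives $\E\lan Px,x\ran=0$ for all $(s,x)$. Hence $P=0$ by \eqref{test}.
\end{proof}

Fix $\Th\in\BS$. By Lemma \ref{lem:stab}(2), {\it the admissible controls at $(s,x)$ are exactly
the outcomes of the strategies $(\Th,v)$}; for a given admissible $u$, take $v=u-\Th X$. By the
same lemma, the Lyapunov equation
\begin{equation}\label{lyap}
\cL_\Th[P]+Q^\Th=0,\qquad Q^\Th:=Q+S^\top\Th+\Th^\top S+\Th^\top R\Th,
\end{equation}
has a unique symmetric solution $P$. We use the abbreviations
\begin{equation}\label{abbr}
\begin{aligned}
N&=R+D^\top\wP D,&\qquad H&=B^\top P+D^\top\wP C+S,\\
K&=H+N\Th,& g&=Pb+(C^\Th)^\top\wP\sigma+q+\Th^\top r .
\end{aligned}
\end{equation}
The cost of the outcome $u=\Th X+v$ is
\[
\ip{Q^\Th X}X+2\ip{(S+R\Th)X}v+\ip{Rv}v+2\ip{q+\Th^\top r}X+2\ip rv .
\]
Adding \eqref{energy} with $\beta=Bv+b$ and $\gamma=Dv+\sigma$, we obtain
\begin{equation}\label{J}
\begin{aligned}
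J(s,x;u)&=\E\lan Px,x\ran+2\ip{KX}v+\ip{Nv}v\\
&\quad+2\ip gX+2\ip{D^\top\wP\sigma+r}v+\ip{\wP\sigma}\sigma .
\end{aligned}
\end{equation}
For the homogeneous problem the second line vanishes.

\subsection{Martingale measure and BSDEs}

For $\iota\ne\jmath$, let $M_{\iota\jmath}(t)$ be the number of jumps of $\alpha$ from $\iota$ to
$\jmath$ in $(0,t]$, minus $\int_0^t\lambda_{\iota\jmath}\mathbf 1_{\{\alpha(\tau)=\iota\}}d\tau$.
Let $M^2_{\F_-}(s,\infty)$ be the Hilbert space of families
$\nu=(\nu(\cdot,\jmath))_{\jmath\in\cM}$ of $\F$-predictable processes, with squared norm
$\E\int_s^\infty\sum_{\jmath\ne\alpha(t)}\lambda_{\alpha(t)\jmath}|\nu(t,\jmath)|^2dt$. Write
$\nu\,dM=\sum_{\iota\ne\jmath}\nu(t,\jmath)dM_{\iota\jmath}(t)$. The martingale representation
theorem (see \cite{Elliott,DH}) states that every $L^2$-bounded $\F$-martingale on $[s,\infty)$
has differential $Z\,dW+\nu\,dM$ for some $Z\in L^2_\F(s,\infty)$ and
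$\nu\in M^2_{\F_-}(s,\infty)$.

\begin{lemma}\label{lem:bsde}
Let $\Th\in\BS$ and let $g$ be any element of $L^2_\F(s,\infty)$. The BSDE
\begin{equation}\label{bsde}
d\pi=-\big[(A^\Th)^\top\pi+(C^\Th)^\top\eta+g\big]dt+\eta\,dW+\nu\,dM,\qquad
\lim_{t\to\infty}\E|\pi(t)|^2=0,
\end{equation}
has a unique solution with $\pi,\eta\in L^2_\F(s,\infty)$ and $\nu\in M^2_{\F_-}(s,\infty)$.
Every solution $X$ of \eqref{lin} satisfies
\begin{equation}\label{dual}
\ip gX=\E\lan\pi(s),x\ran+\ip\pi\beta+\ip\eta\gamma .
\end{equation}
\end{lemma}

\begin{proof}
For any solution of \eqref{bsde}, It\^o's formula for $\lan\pi,X\ran$ gives \eqref{dual}. With
$x=0$, this identity determines $\pi$ and $\eta$, and then \eqref{bsde} determines $\nu$.

For existence, take $x=0$ in \eqref{lin}. By Lemma \ref{lem:stab}(2) and the Riesz theorem,
there are $\pi,\eta\in L^2_\F(s,\infty)$ such that
\begin{equation}\label{riesz}
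\ip gX=\ip\pi\beta+\ip\eta\gamma\qquad\text{for all }\beta,\gamma\in L^2_\F(s,\infty).
\end{equation}
Put
\[
h=\pi+(A^\Th)^\top\pi+(C^\Th)^\top\eta+g,\qquad
Y(t)=\E\Big[\int_t^\infty e^{t-\tau}h(\tau)d\tau\Bigm|\cF_t\Big].
\]
Jensen's inequality gives $\E|Y(t)|^2\le\int_t^\infty e^{t-\tau}\E|h(\tau)|^2d\tau$. So
$Y\in L^2_\F(s,\infty)$ and $\E|Y(t)|^2\to0$. Representing the martingale
$e^{-t}Y(t)+\int_s^te^{-\tau}h\,d\tau$, we get
\[
dY=(Y-h)dt+Z\,dW+\nu\,dM .
\]
By It\^o's formula for $|Y|^2$, the squared norms of $Z$ and $\nu$ on $[s,\infty)$ add up to
$2\ip Y{h-Y}-\E|Y(s)|^2$, which is finite. It remains to show that $(Y,Z)=(\pi,\eta)$, for then
$(Y,Z,\nu)$ solves \eqref{bsde}.

Given $\beta',\gamma'\in L^2_\F(s,\infty)$, let $dX=(\beta'-X)dt+\gamma'dW$ with $X(s)=0$. Then
$X\in L^2_\F(s,\infty)$, and $X$ solves \eqref{lin} with $\beta=\beta'-X-A^\Th X$ and
$\gamma=\gamma'-C^\Th X$. Using \eqref{riesz}, and then It\^o's formula for $\lan Y,X\ran$, we find
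\[
\ip\pi{\beta'}+\ip\eta{\gamma'}=\ip hX=\ip Y{\beta'}+\ip Z{\gamma'} .
\]
Since $\beta'$ and $\gamma'$ are arbitrary, $(Y,Z)=(\pi,\eta)$.
\end{proof}

\section{Regression}\label{sec:reg}

This section concerns the homogeneous problem with initial time $s=1$. We first show that a
least-squares gain always stabilizes. Optimality plays no role in this step.

\begin{lemma}\label{lem:reg}
For each $x\in\sE$, let $u^x$ be admissible for the homogeneous problem at $(1,x)$, with state
$X^x$. Then there is $\Th\in\BS$ whose residuals $v^x=u^x-\Th X^x$ satisfy
\begin{equation}\label{normal}
\sum_{x\in\sE}\ip{FX^x}{v^x}=0\qquad\text{for every $m\times n$ couple }F .
\end{equation}
\end{lemma}

\begin{proof}
As $F$ varies, the families $(FX^x)_{x\in\sE}$ form a finite-dimensional subspace of
$L^2_\F(1,\infty)^{\sE}$. Let $(\Th X^x)_{x\in\sE}$ be the orthogonal projection of
$(u^x)_{x\in\sE}$ onto it. This gives \eqref{normal}.

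Each $X^x$ is square-integrable and solves \eqref{lin} with $\beta=Bv^x$ and $\gamma=Dv^x$. Sum
\eqref{energy} over $x\in\sE$. The cross terms vanish, by \eqref{normal} with
$F=B^\top P+D^\top\wP C^\Th$. So for every $P\ge0$,
\[
\tr P+\sum_{x\in\sE}\ip{\cL_\Th[P]X^x}{X^x}=-\sum_{x\in\sE}\ip{\wP Dv^x}{Dv^x}\le0 .
\]
Take $P=\int_0^TG(t)dt$, with $G$ as in Lemma \ref{lem:stab}. Then $\cL_\Th[P]=G(T)-I\ge-I$, and
therefore
\[
\int_0^T\tr G(t)dt\le\sum_{x\in\sE}\|X^x\|^2\qquad\text{for all }T .
\]
By Lemma \ref{lem:stab}(1), $\Th\in\BS$.
\end{proof}

When the controls $u^x$ are optimal, the same orthogonality makes $\Th$ optimal.

\begin{proposition}\label{prop:key}
Suppose that the homogeneous problem has an optimal control $u^x$ at $(1,x)$ for each
$x\in\sE\cup\{0\}$. Let $\Th$ be given by Lemma \ref{lem:reg}, and let $P$ solve \eqref{lyap}.
Then $N\ge0$ and $K=0$.
\end{proposition}

\begin{proof}
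By \eqref{J}, the outcome of $(\Th,v)$ at $(1,x)$ has cost
\begin{equation}\label{J0}
J^0(1,x;\Th X+v)=\E\lan Px,x\ran+2\ip{KX}v+\ip{Nv}v .
\end{equation}
We claim that if $v=0$ minimizes \eqref{J0} for $x=\zeta_{i,\iota}y$, where $y\in\R^n$, then
\begin{equation}\label{spike}
2\lan K_i(\iota)y,w\ran+\lan N_i(\iota)w,w\ran\ge0\qquad\text{for all }w\in\R^m .
\end{equation}
Indeed, the choice $v=\mathbf 1_{[1,1+\varepsilon]}\zeta_{i,\iota}w$ gives
$\int_1^{1+\varepsilon}\E[2\lan KX,v\ran+\lan Nv,v\ran]dt\ge0$. On the interval of integration,
the integrand does not depend on $\varepsilon$. It is right-continuous at $t=1$, where by
\eqref{test} it equals the left side of \eqref{spike}. Dividing by $\varepsilon$ and letting
$\varepsilon\downarrow0$ proves the claim.

The quadratic form $J^0(1,0;\cdot)$ has a minimum, so it is nonnegative. Thus \eqref{spike} holds
with $y=0$, which means that $N\ge0$.

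Now sum \eqref{J0} over the optimal controls $u^x=\Th X^x+v^x$, and use \eqref{normal} with $F=K$:
\[
\sum_{x\in\sE}\Big(J^0(1,x;u^x)-\E\lan Px,x\ran\Big)=\sum_{x\in\sE}\ip{Nv^x}{v^x}\ge0 .
\]
Each term on the left is at most zero, because $u^x$ is optimal and $\E\lan Px,x\ran$ is the cost
of $v=0$. So each term is zero, and $v=0$ is optimal for every $x\in\sE$. Hence \eqref{spike}
holds for $y=e_1,\dots,e_n$ and all $i,\iota$. Its part linear in $w$ must then vanish, that is,
$K=0$.
\end{proof}

\section{Solvability}\label{sec:sol}

We can now prove \cite[Theorem 4.1]{MWWY}. The hypothesis $\BS\ne\varnothing$, called (A2) there,
is not required.

\begin{theorem}\label{main}
Let {\bf(A1)} hold. The following statements are equivalent.

{\rm(i)} Problem {\rm(MF-LQ)}$^\infty$ is open-loop solvable.

{\rm(ii)} Problem {\rm(MF-LQ)}$^\infty$ is closed-loop solvable.

{\rm(iii)} There are a symmetric couple $P=(P_1,P_2)$ and a couple $\Th=(\Th_1,\Th_2)$ with the
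following two properties, where
\[
N_i=R_i+D_i^\top P_1D_i,\qquad H_i=B_i^\top P_i+D_i^\top P_1C_i+S_i,\qquad i=1,2.
\]

{\rm(a)} The couple $P$ solves the AREs
\begin{equation}\label{are}
\left\{\begin{aligned}
&\Lambda[P]_i+P_iA_i+A_i^\top P_i+C_i^\top P_1C_i+Q_i-H_i^\top N_i^\dagger H_i=0,\\
&N_i\ge0,\qquad\sR(H_i)\subset\sR(N_i),\qquad i=1,2,
\end{aligned}\right.
\end{equation}
and $\Th$ is a stabilizer of the form
\begin{equation}\label{gain}
\Th_i=-N_i^\dagger H_i+(I-N_i^\dagger N_i)\Xi_i\qquad\text{for some }\Xi_i:\cM\to\R^{m\times n}.
\end{equation}

{\rm(b)} The square-integrable solution on $[0,\infty)$ of the BSDEs
\begin{equation}\label{bsde2}
\left\{\begin{aligned}
&d\pi_1=-\big[(A_1^\Th)^\top\pi_1+(C_1^\Th)^\top(P_1\sigma_1+\Pi_1\eta)+P_1b_1+q_1+\Th_1^\top r_1\big]dt
+\eta\,dW+\nu_1dM,\\
&d\pi_2=-\big[(A_2^\Th)^\top\pi_2+(C_2^\Th)^\top(P_1\sigma_2+\Pi_2\eta)+P_2b_2+q_2+\Th_2^\top r_2\big]dt
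+\nu_2dM,\\
&\Pi_i\pi_i=\pi_i,\qquad\Pi_i\nu_i=\nu_i,\qquad\lim_{t\to\infty}\E|\pi_i(t)|^2=0,
\end{aligned}\right.
\end{equation}
satisfies, $dt\otimes d\PP$-almost everywhere,
\begin{equation}\label{range}
\rho_i:=B_i^\top\pi_i+D_i^\top\Pi_i\eta+D_i^\top P_1\sigma_i+r_i\in\sR\big(N_i(\alpha(t))\big),
\qquad i=1,2.
\end{equation}

When these statements hold, every $(P,\Th)$ satisfying {\rm(a)} also satisfies {\rm(b)}, and
$u_i=\Th_iX_i-N_i^\dagger\rho_i$ defines an optimal closed-loop strategy.
\end{theorem}

\begin{proof}
We begin by rewriting (a) and (b). The equation $K=H+N\Th=0$ holds if and only if
$\sR(H)\subset\sR(N)$ and $\Th$ has the form \eqref{gain}; for the ``only if'' part, take
$\Xi=\Th$. In that case
\[
H^\top\Th+\Th^\top H+\Th^\top N\Th=-\Th^\top N\Th=-H^\top N^\dagger H .
\]
On the other hand, expanding the definitions gives
\[
\cL_\Th[P]+Q^\Th=\Lambda[P]+PA+A^\top P+C^\top\wP C+Q+H^\top\Th+\Th^\top H+\Th^\top N\Th .
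\]
Hence (a) is equivalent to
\begin{equation}\label{a}
\Th\in\BS,\qquad\cL_\Th[P]+Q^\Th=0,\qquad N\ge0,\qquad K=0 .
\end{equation}

Assume \eqref{a}, and take $g$ from \eqref{abbr}. A $dM$-integral is a pathwise integral with an
$\cF^\alpha_\infty$-measurable integrator, so it commutes with $\Pi_2$. Thus applying $\Pi_1$ and
$\Pi_2$ to \eqref{bsde} gives \eqref{bsde2}, and adding the two equations in \eqref{bsde2} gives
back \eqref{bsde}. By Lemma \ref{lem:bsde}, the system \eqref{bsde2} has a unique solution on
$[0,\infty)$, whose restriction is the unique solution on each $[s,\infty)$. Put
$\rho=\rho_1+\rho_2$. Then (b) says that
\[
\rho^\perp:=(I-NN^\dagger)\rho=0 .
\]
Insert \eqref{dual}, with $\beta=Bv+b$ and $\gamma=Dv+\sigma$, into \eqref{J}. Every admissible
control $u=\Th X+v$ then has cost
\begin{equation}\label{square}
J(s,x;u)=c(s,x)+\ip{Nv}v+2\ip\rho v,
\end{equation}
where $c(s,x)$ does not depend on $v$.

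\smallskip
(iii)$\Rightarrow$(ii): Since $\rho=NN^\dagger\rho$, the right side of \eqref{square} is
$\ip{N(v+N^\dagger\rho)}{v+N^\dagger\rho}$ plus a term independent of $v$. As $N\ge0$, the
strategy $(\Th,-N^\dagger\rho)$ is optimal at every $(s,x)$.

\smallskip
(ii)$\Rightarrow$(i): The admissible controls are exactly the outcomes of closed-loop strategies.
So the outcome of an optimal strategy is an optimal control.

\smallskip
(i)$\Rightarrow$(iii): We first check that the homogeneous problem is solvable at each $(1,x)$.
As a function of the pair $p=(X,u)$, the cost is $\cB(p,p)+2\ell(p)$, where $\ell$ is linear and
$\cB$ is the symmetric bilinear form of $J^0$. Let $p^x$ be an optimal pair at $(1,x)$, and let
$p$ be any admissible pair of the homogeneous problem at $(1,0)$. Then $p^x+\kappa p$ is
admissible at $(1,x)$ for all $\kappa\in\R$, so
\[
\cB(p^x,p)+\ell(p)=0,\qquad\cB(p,p)\ge0 .
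\]
Subtracting the case $x=0$ gives $\cB(p^x-p^0,p)=0$. The admissible pairs of the homogeneous
problem at $(1,x)$ are exactly the pairs $p^x-p^0+p$. Hence $p^x-p^0$ is optimal among them.

Proposition \ref{prop:key} now provides $(P,\Th)$ satisfying \eqref{a}, that is, (a). For any
such $(P,\Th)$, take $s=0$ and $v=-\kappa\rho^\perp$ in \eqref{square}. Since $N\rho^\perp=0$,
the cost equals $c(0,x)-2\kappa\|\rho^\perp\|^2$. By (i) this is bounded below in $\kappa$, so
$\rho^\perp=0$. This proves (b), and also the last assertion of the theorem.
\end{proof}

\begin{remark}
Three points help in comparing with the printed statement in \cite{MWWY}. First, the drift of
$\pi_2$ there contains $\pi_1$ where \eqref{bsde2} has $\pi_2$. This is a misprint, since that
drift must be $\F^\alpha$-adapted. Second, the range condition \eqref{range} is a part of (iii),
which is how the proof in \cite{MWWY} uses it. It does not follow from (a). For example, let
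$n=m=1$, $A_1=A_2=-1$ and $r(t)=e^{-t}$, with all other data zero. Then $P=\Th=0$ satisfies (a),
but the cost is unbounded below. Third, we have dropped an immaterial factor $\frac12$ from the
cost.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

The passage from open-loop to closed-loop optimality rests on the normal equations
\eqref{normal}, used once for stability and once for the cost. Written out, they are
\[
\Th_i(\iota)\sum_{x\in\sE}\E\int_1^\infty\mathbf 1_{\{\alpha(t)=\iota\}}X_i^x(X_i^x)^\top dt
=\sum_{x\in\sE}\E\int_1^\infty\mathbf 1_{\{\alpha(t)=\iota\}}u_i^x(X_i^x)^\top dt .
\]
So, once these $2nm_0$ optimal pairs of the homogeneous problem are known, a stabilizing solution
of the AREs is found from two finite linear systems: this one for $\Th$, and then \eqref{lyap}
for $P$. When $N$ is singular, the regression also makes a stabilizing choice of the free
parameter $\Xi$ in \eqref{gain}.

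Lemma \ref{lem:reg} explains why stabilizability can be left out of the hypotheses: it follows
from the existence of admissible controls. For systems without mean-field terms this fact is
known from \cite{SY,WLZ}.

\end{document}
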